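# Averaging signed estimators in pseudo-marginal Metropolis–Hastings: sharp orders of gain and loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When an unbiased estimator of a target density can be negative, pseudo-marginal Metropolis–Hastings is run on its absolute value and the output is corrected using the signs. We determine, up to universal constants, how much can be gained or lost by averaging $m$ independent copies of such an estimator. The results concern the continuous-time asymptotic variance, and hold for any target, proposal and test function satisfying a basic integrability condition.

Averaging divides this variance by a factor of order at most $m\Delta^2$, where $\Delta$ measures how unevenly across the state space it improves the mean sign. If the current state is proposed with probability at least one half, the order is at most $m\Delta$. Thus, when the noise law does not depend on the state and cost is proportional to $m$, one estimator is optimal up to a constant, however severe the sign problem. In general the two gains can be of orders $m^2$ and $m^{3/2}$, and averaging can also multiply the variance by order $m^{1/2}$. These three orders are sharp. It follows that averaging independent copies can reduce the cost per effective sample to the order of its square root but no further, and never changes whether the asymptotic variance is finite.

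## 1 Introduction

The pseudo-marginal algorithm (Beaumont, 2003; Andrieu & Roberts, 2009) samples from a distribution whose density is available only through non-negative unbiased estimates. Non-negativity is a real restriction. In doubly intractable models, and when data are subsampled, the natural estimator is a randomly truncated series that can take either sign. Jacob & Thiery (2015) show that there is no general way to repair it.

The standard remedy is to run the chain on the absolute value of the estimate and to weight each state by its sign (Lin et al., 2000; Lyne et al., 2015). The variance then contains the inverse square of the mean sign. This can be exponentially large in the size of the model, a difficulty known in physics as the sign problem (Troyer & Wiese, 2005).

The simplest way to improve an estimator is to average $m$ copies. For non-negative estimators, two theorems describe the effect. Andrieu & Vihola (2016) show that averaging never increases the asymptotic variance. Sherlock, Thiery & Lee (2017), generalising Bornn et al. (2017), show that it divides the continuous-time asymptotic variance by at most $m$, and so never more than repays its cost.

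Neither theorem applies to signed estimators. Here the case for averaging looks much stronger, because positive and negative values cancel before the absolute value is taken. Work on tuning signed chains has dealt with particular estimators (Quiroz et al., 2021; Yang et al., 2022; Lu et al., 2026), and we know of no general comparison between different values of $m$.

In this article we show that both theorems fail for signed estimators, and we find what replaces them when the copies are independent. Improving the mean sign is not enough to make averaging worthwhile. A gain of larger order than $m$ requires the improvement to be *uneven* across states. Table 1 lists the resulting worst cases. Independence cannot be relaxed to exchangeability, under which two copies can make an infinite variance finite. Our constants are universal but large, so the theorems identify orders of magnitude and do not give a numerical tuning rule.

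**Table 1.** Orders of the largest possible gain and loss. Here $\widetilde V_m$ is the continuous-time asymptotic variance with $m$ independent copies, and a lazy proposal offers the current state with probability at least $1/2$.

| Estimators | $\widetilde V_1/\widetilde V_m$ | $\widetilde V_m/\widetilde V_1$ |
|---|---|---|
| Non-negative (previously known) | $m$ | $1$ |
| Signed, same noise law at every state | $m$ | $m^{1/2}$ |
| Signed, lazy proposal | $m^{3/2}$ | $m^{1/2}$ |
| Signed, general | $m^2$ | $m^{1/2}$ |

The proofs start from two existing devices: the selection of one summand in proportion to its size, from Sherlock, Thiery & Lee (2017), and the martingale coupling of Andrieu & Vihola (2016). With signs, the chains being compared have different marginal laws for the parameter, and both devices leave a remainder. We bound that remainder by holding times, which we then compare through an embedding adapted to the amount of cancellation. Lower bounds on pseudo-marginal variances through holding times appear in Deligiannidis & Lee (2018) and Sherlock (2024).

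We write $a\wedge b$ for a minimum, $\pi(\varphi)$ for an integral, and $E(Y;A)$ for $E(Y1_A)$. The letter $C$ denotes a universal constant whose value may change between occurrences.

## 2 Main results

### 2.1 Asymptotic variance in discrete and continuous time

Let $P$ be reversible with respect to a probability measure $\mu$, let $(Y_k)$ be the stationary chain, and let $h\in L^2(\mu)$ have mean zero. Define
$$
V(h,P)=\lim_{n\to\infty}\operatorname{var}\Big\{n^{-1/2}\sum_{k=1}^n h(Y_k)\Big\},\qquad \widetilde V(h,P)=V(h,P)+\mu(h^2).
$$
Both may be infinite. The second is the asymptotic variance when transitions occur at the times of a unit-rate Poisson process, and is the quantity compared by Sherlock, Thiery & Lee (2017). We always have $V\le\widetilde V$, and $\widetilde V\le 2V$ if $P$ is a positive operator.

### 2.2 Sign-corrected pseudo-marginal Metropolis–Hastings

Let $\pi$ be a probability measure on a standard Borel space $\mathsf X$. Let $Q$ be a proposal kernel and $r(x,x')$ its Metropolis–Hastings ratio, in the general sense of Tierney (1998), with $r(x,x)=1$.

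At $x$ we can simulate a fixed multiple of $\pi(x)W$, where $W$ is real-valued and integrable with $E(W)=1$. The law of $W$ may depend measurably on $x$. Let $\overline W_m$ be the average of $m$ independent copies, let $q_{m,x}$ be its law, and put
$$
\kappa_m(x)=E|\overline W_m|,\qquad Z_m=\pi(\kappa_m).
$$
Throughout, $\varphi$ is a function of $x$, centred so that $\pi(\varphi)=0$, and
$$
\pi\{\kappa_1(1+\varphi^2)\}<\infty. \tag{1}
$$

From $(x,w)$, the kernel $P_m$ proposes $x'\sim Q(x,\cdot)$ and $w'\sim q_{m,x'}$, and accepts with probability $1\wedge\{r(x,x')|w'|/|w|\}$. It is reversible with respect to $Z_m^{-1}\pi(dx)q_{m,x}(dw)|w|$. Condition (1) says that this law exists for $m=1$ and that $\varphi$ is square integrable under it. The same then holds for every $m$, because $1\le\kappa_m\le\kappa_1$. At stationarity the sign of $w$ has mean $1/Z_m$, and its conditional mean given $x$ is $1/\kappa_m(x)$.

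From a trajectory $(X_k,w_k)$, the expectation of $\varphi$ is estimated by
$$
\frac{\sum_{k=1}^n\varphi(X_k)\operatorname{sign}(w_k)}{\sum_{k=1}^n\operatorname{sign}(w_k)}.
$$
With $h(x,w)=\varphi(x)\operatorname{sign}(w)$, set
$$
V_m=Z_m^2V(h,P_m),\qquad \widetilde V_m=Z_m^2\widetilde V(h,P_m)=V_m+Z_m\,\pi(\kappa_m\varphi^2). \tag{2}
$$
If $P_m$ is ergodic and $V_m$ is finite, then $V_m$ is the variance in the central limit theorem for this estimator, by Kipnis & Varadhan (1986) and Slutsky's lemma.

We call $Q$ *$\delta$-lazy* if $Q(x,\{x\})\ge\delta>0$ for all $x$. Proposing the current state is not an idle step, because a new estimate is drawn there.

### 2.3 The effect of averaging

For positive integers $s\le m$, define
$$
\Gamma_{s,m}(x)=\frac{\kappa_s(x)}{\kappa_m(x)},\qquad \Delta_{s,m}=\frac{\sup_x\Gamma_{s,m}(x)}{\inf_x\Gamma_{s,m}(x)}.
$$
Passing from $s$ to $m$ copies multiplies the mean sign at $x$ by $\Gamma_{s,m}(x)$, and $\Delta_{s,m}$ measures how much this factor varies. Lemma 3 in the Appendix gives
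$$
1\le\Gamma_{s,m}(x)\le C(m/s)^{1/2},\qquad\text{and hence}\qquad \Delta_{s,m}\le C(m/s)^{1/2}. \tag{3}
$$

**Theorem 1.** *Suppose that the copies are independent and that (1) holds. For all positive integers $s\le m$,*
$$
s\widetilde V_s\le C\,\Delta_{s,m}^2\; m\widetilde V_m .
$$
*If in addition $Q$ is $\delta$-lazy, then*
$$
s\widetilde V_s\le C\,\delta^{-1}\Delta_{s,m}\; m\widetilde V_m .
$$

**Theorem 2.** *Suppose that the copies are independent and that (1) holds. For all positive integers $s\le m$,*
$$
\widetilde V_m\le C(m/s)^{1/2}\,\widetilde V_s .
$$

Neither theorem needs a spectral gap, a second moment of $W$, or a uniform lower bound on the mean sign. The corollaries below are under the same hypotheses.

**Remark 1.** Each inequality also holds with $V$ in place of $\widetilde V$ when the kernel on its right-hand side is positive. Since $P_m$ is an ordinary pseudo-marginal kernel for the target proportional to $\pi\kappa_m$, existing positivity criteria apply. In particular, they cover independence proposals (Andrieu & Vihola, 2015).

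If an iteration costs $m$ units, the computational inefficiency is $m\widetilde V_m$. When the noise law is the same at every state, $\Delta_{s,m}=1$ and we obtain the following.

**Corollary 1.** *If the law of $W$ does not depend on $x$, then $\widetilde V_1\le C\inf_m m\widetilde V_m$.*

In this case one copy is optimal up to a constant, even if nearly half of the signs are negative and averaging would remove almost all of them. For state-dependent noise, $\Delta_{1,m}\le\sup_x\kappa_1(x)$. A gain of larger order than $m$ therefore needs states at which the mean sign is close to zero. The next result limits what such states can offer.

**Corollary 2.** *We have $\widetilde V_1\le Cm^2\widetilde V_m$, and $\widetilde V_1\le C\delta^{-1}m^{3/2}\widetilde V_m$ if $Q$ is $\delta$-lazy. If $\operatorname{var}_\pi(\varphi)=1$, then respectively*
$$
\inf_m m\widetilde V_m\ge C^{-1}\widetilde V_1^{1/2},\qquad \inf_m m\widetilde V_m\ge C^{-1}(\delta\widetilde V_1)^{2/3}.
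$$

Thus a cost that is exponential in the size of the model remains exponential for every choice of $m$. At best the exponent is halved.

**Corollary 3.** *For every $m$, $V_m<\infty$ if and only if $V_1<\infty$.*

**Remark 2.** Replacing $Q$ by $(Q+I)/2$ retains at least half of the Dirichlet form, so it at most doubles $\widetilde V_m$. Hence the single-copy chain with proposal $(Q+I)/2$ has continuous-time asymptotic variance at most $Cm\Delta_{1,m}$ times that of the $m$-copy chain with proposal $Q$. One factor of $\Delta_{1,m}$ can be removed in this way without any knowledge of the noise.

### 2.4 Tightness of the results

**Proposition 1.** *Let $m\ge1$, $1\le\sigma\le m^{1/2}$ and $0<\varepsilon\le1$. Each of the following holds for some model with finite $\mathsf X$ and $\operatorname{var}_\pi(\varphi)=1$. In parts 1–3 the copies are independent.*

1. *We have $\sigma/3\le\Delta_{1,m}\le2\sigma$, $\widetilde V_m\le C$ and $\widetilde V_1\ge m\sigma^2/16$.*
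2. *The proposal is $1/2$-lazy, $\sigma/3\le\Delta_{1,m}\le2\sigma$, $\widetilde V_m\le C$ and $\widetilde V_1\ge m\sigma/12$.*
3. *The proposal is $1/2$-lazy, the law of $W$ does not depend on $x$, $Z_1\le1+\varepsilon$, and $m^{1/2}\widetilde V_1\le C\widetilde V_m<\infty$.*
4. *With an exchangeable pair in place of two independent copies, $\widetilde V_1=\infty$ and $\widetilde V_2=1$.*

Parts 1 and 2 show that both bounds in Theorem 1 have the correct order over the whole range of $\Delta_{1,m}$. With $\sigma=m^{1/2}$, they show that all four exponents in Corollary 2 are attained. Part 3 shows that Theorem 2 is sharp, even when the mean sign is arbitrarily close to one.

## 3 Worked examples

### 3.1 Preliminaries

This section describes the models behind Proposition 1. The calculations are analytic and appear in the Appendix. In every model $\pi$ is uniform and $Q$ is symmetric, so $r=1$.

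Let $\xi$ be standard normal. We use a *Gaussian* law, $W=1+\sigma\xi$, and a *rare-event* law, under which $W=m$ with probability $1/m$ and $W=0$ otherwise. An average of $m$ copies of either has variance at most one.

### 3.2 Gains of larger order than the cost

**Model 1.** There are two states, $Q$ swaps them, and $\varphi=(1,-1)$. State 1 has the Gaussian law and state 2 has the rare-event law.

With one copy, the mean sign is of order $1/\sigma$, which costs a factor $\sigma^2$. The sign at state 1 is also frozen for $m$ or more iterations on average, because the chain cannot leave without a non-zero estimate at state 2. These two penalties multiply, and a single payment of $m$ removes both.

Gaussian noise alone can also give a superlinear gain. If state 2 is evaluated exactly and $\sigma=m^{1/2}$, the gain is at least of order $m^{3/2}$. If both states have the rare-event law, it is of order $m$.

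**Model 2.** There are three states on a path. Each neighbour is proposed with probability $1/4$, and otherwise the current state is proposed. State 1 has the Gaussian law, state 2 is exact, and state 3 has the rare-event law. The test function is $\varphi(x)=(3/2)^{1/2}(x-2)$.

The sign is now refreshed quickly. However, taking absolute values inflates the mass of state 1 by order $\sigma$. Only a fraction of order $1/\sigma$ of the run is left for the slowly mixing state 3.

### 3.3 Harmful and antithetic averages

**Model 3.** The states form a cycle of length $n$, and each neighbour is proposed with probability $1/4$. Otherwise the current state is proposed. The test function is a normalised eigenfunction for the second largest eigenvalue of $Q$. At every state,
$$
W=\varepsilon\xi+\zeta/p,\qquad p=\varepsilon m^{-3/2},
$$
where $\zeta$ is Bernoulli with mean $p$ and independent of $\xi$.

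The single-copy chain travels mainly while it holds a small, purely Gaussian estimate. Averaging shrinks these estimates by $m^{1/2}$ and so reduces the time spent travelling.

**Model 4.** Take $\mathsf X$, $Q$ and $\varphi$ from Model 1. At both states let $(W_1,W_2)=(1+U,1-U)$, where $U$ is symmetric and integrable with infinite variance.

## 4 Averaging the estimator versus averaging its factors

Signed likelihood estimators are often products, and our results show that it matters where the average is taken. Suppose that, at both states of Model 1,
$$
W=\prod_{t=1}^T(1+\xi_t),
$$
with independent standard normal $\xi_t$. Then $\kappa_1>1.16^T$, and (2) gives $\widetilde V_1>1.16^{2T}$. By Corollary 1, $m\widetilde V_m\ge C^{-1}1.16^{2T}$ for every $m$.

Now average $T$ copies of each factor before multiplying. The cost increases by a factor $T$, and the second moment becomes $(1+1/T)^T<3$. By (12) below, the asymptotic variance is then bounded uniformly in $T$.

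This is a signed counterpart of the contrast that Sherlock, Thiery & Lee (2017) draw between importance sampling and particle filtering. An exponential sign problem may be removed by using the internal structure of an estimator, or by making the copies dependent. By Corollary 2, it cannot be removed by averaging independent copies of the whole estimator.

## References

Andrieu, C. & Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37, 697–725.

Andrieu, C. & Vihola, M. (2015). Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. *Ann. Appl. Probab.* 25, 1030–1077.

Andrieu, C. & Vihola, M. (2016). Establishing some order amongst exact approximations of MCMCs. *Ann. Appl. Probab.* 26, 2661–2696.

Beaumont, M. A. (2003). Estimation of population growth or decline in genetically monitored populations. *Genetics* 164, 1139–1160.

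Bornn, L., Pillai, N. S., Smith, A. & Woodard, D. (2017). The use of a single pseudo-sample in approximate Bayesian computation. *Statist. Comput.* 27, 583–590.

Deligiannidis, G. & Lee, A. (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.* 28, 2309–2334.

Jacob, P. E. & Thiery, A. H. (2015). On nonnegative unbiased estimators. *Ann. Statist.* 43, 769–784.

Kipnis, C. & Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.* 104, 1–19.

Klass, M. J. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.* 8, 350–367.

Lin, L., Liu, K. F. & Sloan, J. (2000). A noisy Monte Carlo algorithm. *Phys. Rev. D* 61, 074505.

Lu, Y., Lee, J. E. & Nicholls, G. K. (2026). Bessel-debiased pseudo-marginal MCMC for generalised Bayesian inference. arXiv:2608.16573.

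Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H. & Simpson, D. (2015). On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statist. Sci.* 30, 443–467.

Quiroz, M., Tran, M.-N., Villani, M., Kohn, R. & Dang, K.-D. (2021). The block-Poisson estimator for optimally tuned exact subsampling MCMC. *J. Comput. Graph. Statist.* 30, 877–888.

Sherlock, C. (2024). Variance bounds and robust tuning for pseudo-marginal Metropolis–Hastings algorithms. arXiv:2411.10785.

Sherlock, C., Thiery, A. H. & Lee, A. (2017). Pseudo-marginal Metropolis–Hastings sampling using averages of unbiased estimators. *Biometrika* 104, 727–734. arXiv:1610.09788.

Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8, 1–9.

Troyer, M. & Wiese, U.-J. (2005). Computational complexity and fundamental limitations to fermionic quantum Monte Carlo simulations. *Phys. Rev. Lett.* 94, 170201.

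Yang, Y., Quiroz, M., Kohn, R. & Sisson, S. A. (2022). A correlated pseudo-marginal approach to doubly intractable problems. arXiv:2210.02734.

## Appendix

### Comparing two signed chains

Fix $\pi$, $Q$ and $\varphi$. Let $q=(q_x)$ be any family of mean-one laws satisfying (1), with associated quantities $Z$ and $\widetilde V$. For bounded measurable $f(x,w)$, define
$$
D(f)=\frac12\int\pi(dx)Q(x,dx')q_x(dw)q_{x'}(dw')\,\{|w|\wedge r(x,x')|w'|\}\,\{f(x',w')-f(x,w)\}^2,
$$
$$
\Lambda(f)=\int\pi(dx)\varphi(x)\int q_x(dw)\,wf(x,w),\qquad R=\sup_f\{2\Lambda(f)-D(f)\}.
$$
By homogeneity, if $R$ is finite it is the least constant such that $\Lambda(f)^2\le RD(f)$ for all $f$. For $v>0$, put
$$
c(x,v)=\int Q(x,dx')q_{x'}(dw')\{v\wedge r(x,x')|w'|\},\qquad \psi(x,v)=\frac{v^2}{c(x,v)},
$$
with $\psi(x,0)=0$. The acceptance probability at $(x,w)$ is $\alpha(x,w)=c(x,|w|)/|w|$. The holding-time integral is
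$$
H=\int\pi(dx)\varphi(x)^2\int q_x(dw)\,\psi(x,|w|).
$$
A subscript $m$ refers to the family $(q_{m,x})$. We suppress $x$ when it is fixed.

**Lemma 1.** *We have $\widetilde V=2ZR$ and $H\le2R$.*

*Proof.* The spectral theorem gives
$$
\widetilde V(h,P)=2\sup_f\{2\langle h,f\rangle-\langle f,(I-P)f\rangle\},
$$
and bounded $f$ suffice by density. Here $\langle h,f\rangle=\Lambda(f)/Z$ and $\langle f,(I-P)f\rangle=D(f)/Z$. Multiplying by $Z^2$ gives the identity.

Reversibility and $(a-b)^2\le2a^2+2b^2$ give $D(f)\le2\int\pi(dx)q_x(dw)c(x,|w|)f(x,w)^2$. Take $f$ to be $\varphi(x)w/\{2c(x,|w|)\}$ clipped to $[-n,n]$, with $0/0=0$. As $n\to\infty$, monotone convergence gives $R\ge H/2$. ∎

The function $c(x,\cdot)$ vanishes identically only if $r(x,\cdot)=0$ almost surely under $Q(x,\cdot)$, which does not depend on $q$. If this occurs on a non-null subset of $\{\varphi\neq0\}$, all the variances are infinite by Lemma 1 and the theorems are trivial. We may therefore assume that $c(x,v)>0$ for $v>0$ wherever $\varphi(x)\ne0$. Other states do not contribute to $H$.

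Call a continuous function $g\ge0$ *admissible* if $g(0)=0$, $g(v)/v$ is non-decreasing and $g(v)/v^2$ is non-increasing. Such a function satisfies
$$
g(av)\le a^2g(v)\quad(a\ge1),\qquad g(v)\le g(\ell)\,(v/\ell+v^2/\ell^2)\quad(\ell>0). \tag{4}
$$
Since $c(x,\cdot)$ is concave and non-decreasing with $c(x,v)\le v$, the function $\psi(x,\cdot)$ is admissible and $\psi(x,v)\ge v$. It is also convex, because $v^2/c$ is jointly convex in $(v,c)$ and decreasing in $c$.

**Lemma 2.** *Let $q^\circ$ be a second family, with quantities marked by $\circ$. Suppose that Markov kernels $k_x$, measurable in $x$, and positive constants $A,B,b$ satisfy, for every $x$,*
$$
q_x^\circ k_x\le Aq_x,\qquad (|w|q_x^\circ)k_x\le B|w|q_x,\qquad |\rho_x|\le b|w|q_x,
$$
*where $\rho_x=wq_x-(wq_x^\circ)k_x$. Then*
$$
R\le2AB\,R^\circ+8b^2H,\qquad c^\circ(x,v)\le B\,c(x,Av/B).
$$
*The third hypothesis follows from the second with $b=1+B$.*

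*Proof.* Fix $x,x'$. The image under $k_{x'}$ of $(v\wedge r|w'|)q^\circ_{x'}$ is bounded by both $Avq_{x'}$ and $Br|w'|q_{x'}$, and hence by their minimum. Taking total masses and integrating over $x'$ proves the bound on $c^\circ$.

In the same way, the image under $k_x\otimes k_{x'}$ of $(|w|\wedge r|w'|)\,q_x^\circ\otimes q_{x'}^\circ$ is at most $AB(|w|\wedge r|w'|)\,q_x\otimes q_{x'}$. Write $kf(x,w)=\int k_x(w,du)f(x,u)$. Jensen's inequality then gives $D^\circ(kf)\le AB\,D(f)$. Moreover,
$$
\Lambda(f)=\Lambda^\circ(kf)+\int\pi(dx)\varphi(x)\rho_x(f), \tag{5}
$$
where $\rho_x(f)=\int\rho_x(dw)f(x,w)$. We may assume that $R^\circ$ and $H$ are finite. The first term in (5) then has modulus at most $\{ABR^\circ D(f)\}^{1/2}$.

To bound the second term, let $N(x,w;\cdot)$ be the sub-probability measure of accepted proposals from $(x,w)$. Its mass is $\alpha(x,w)$. Set
$$
d(x,w)=\int N(x,w;dz)\{f(z)-f(x,w)\}^2,
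$$
so that $\int\pi(dx)q_x(dw)|w|\,d(x,w)=2D(f)$.

If $|w|\le|w'|$, then $N(x,w;\cdot)\ge N(x,w';\cdot)$. Integrate
$$
\{f(x,w)-f(x,w')\}^2\le2\{f(x,w)-f(z)\}^2+2\{f(x,w')-f(z)\}^2
$$
against the smaller of these two measures. For all non-zero $w,w'$, this gives
$$
\{f(x,w)-f(x,w')\}^2\le2\Big\{\frac1{\alpha(x,w)}+\frac1{\alpha(x,w')}\Big\}\{d(x,w)+d(x,w')\}.
$$
Both families have mean one, so $\rho_x$ has total mass zero. Its positive and negative parts can therefore be coupled. Integrating the square root of the last inequality over a coupling, and applying Cauchy–Schwarz, yields
$$
\rho_x(f)^2\le2\,|\rho_x|(1/\alpha)\;|\rho_x|(d)\le2b^2\int q_x(dw)\psi(x,|w|)\int q_x(dw)|w|\,d(x,w).
$$
By Cauchy–Schwarz in $x$, the second term of (5) has modulus at most $2b\{HD(f)\}^{1/2}$. Hence $R^{1/2}\le(ABR^\circ)^{1/2}+2bH^{1/2}$, which implies the claim. ∎

The kernels used below are built from conditional laws and quantile functions on Borel spaces, so they can be chosen measurably in $x$.

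### Cancellation in independent sums

Fix $x$, and write
$$
S=\sum_{j=1}^mW_j,\qquad \Sigma=\Big(\sum_{j=1}^mW_j^2\Big)^{1/2},\qquad \tau=E|S|=m\kappa_m .
$$
The first part of the next lemma is a distributional Marcinkiewicz–Zygmund inequality, proved by standard symmetrisation.

**Lemma 3.** *For $v\ge0$,*
$$
\operatorname{pr}(\Sigma>v)\le49\operatorname{pr}(8|S|>v). \tag{6}
$$
*In particular, $Eg(\Sigma)\le49\,Eg(8|S|)$ for admissible $g$, and $E\Sigma\le392\tau$. If $s\le m$ and $\mathcal G$ is generated by the order statistics of $W_1,\dots,W_m$, then*
$$
E(\overline W_s\mid\mathcal G)=S/m,\qquad E(|\overline W_s|\mid\mathcal G)\le|S|/m+\Sigma/(sm)^{1/2}. \tag{7}
$$
*Consequently $\kappa_m\le\kappa_s\le393(m/s)^{1/2}\kappa_m$.*

*Proof.* Let $a$ be a median of $W$, and let $(W_j')$ be an independent copy of $(W_j)$ with sum $S'$. Put
$$
\Sigma_0^2=\sum_j(W_j-a)^2,\qquad \Sigma_1^2=\sum_j(W_j-W_j')^2 .
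$$
Given $(W_j)$, the events $|W_j-W_j'|\ge|W_j-a|$ are independent and each has probability at least $1/2$. Thus $\Sigma_1^2$ stochastically dominates the sum of a uniformly random subset of the terms of $\Sigma_0^2$. By symmetry between a subset and its complement, $\Sigma_1^2\ge\Sigma_0^2/2$ with conditional probability at least $1/2$.

Given their moduli, the differences $W_j-W_j'$ have independent fair signs. The conditional second moment of $S-S'$ is $\Sigma_1^2$ and its conditional fourth moment is at most $3\Sigma_1^4$. By the Paley–Zygmund inequality, $(S-S')^2\ge\Sigma_1^2/2$ with conditional probability at least $1/12$. Therefore
$$
\operatorname{pr}(\Sigma_0>v)\le2\operatorname{pr}(\Sigma_1>2^{-1/2}v)\le24\operatorname{pr}(|S-S'|>v/2)\le48\operatorname{pr}(|S|>v/4).
$$
The sample mean minimises the sum of squared deviations, so $\Sigma^2\le\Sigma_0^2+S^2/m$. Thus $\Sigma\le\Sigma_0+|S|$, and a union bound gives (6).

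Given $\mathcal G$, the variable $\overline W_s$ is the mean of $s$ draws without replacement. Its conditional mean is $S/m$ and its conditional variance is at most $\Sigma^2/(sm)$, which proves (7). The final claim follows from (7), Jensen's inequality and $E\Sigma\le392\tau$. ∎

We next truncate at a multiple of $E|S|$, as in Klass (1980). Write $q=q_{1,x}$ and $\Gamma=\kappa_1/\kappa_m$, and set
$$
K=784,\qquad t=K\tau,\qquad \ell=\frac{4t^2}{m\kappa_1}=\frac{4K^2\tau}{\Gamma},\qquad L(v)=E(v\wedge|W|).
$$

**Lemma 4.** *For admissible $g$, the following hold.*

*(a) $E\{g(|W|);|W|>t\}\le(2/m)\,Eg(\Sigma)$.*

*(b) $E\{g(|W|);|W|\le t\}\le2\kappa_1\,g(\ell)/\ell$.*

*(c) $E\{W^2/L(|W|);0<|W|\le t\}\le4\ell$.*

*(d) With $C_1=16K^2$, there is a Markov kernel $k$ such that*
$$
q_mk\le(C_1m/\Gamma^2)\,q,\qquad(|w|q_m)k\le(C_1/\Gamma)\,|w|q .
$$

*Proof.* Since $E\Sigma\le t/2$, all the $|W_j|$ are at most $t$ with probability at least $1/2$. The $m$ events on which exactly one specified $|W_j|$ exceeds $t$ are disjoint. Summing over them and using independence gives (a).

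For (b), let $Y=\sum_j(|W_j|\wedge t)^2$. If $EY>t^2$, then $EY^2\le(EY)^2+t^2EY\le2(EY)^2$. Hölder's inequality would then give
$$
E\Sigma\ge E(Y^{1/2})\ge\frac{(EY)^{3/2}}{(EY^2)^{1/2}}\ge(EY/2)^{1/2}>t/2,
$$
a contradiction. Hence
$$
E(W^2;|W|\le t)\le t^2/m=\kappa_1\ell/4, \tag{8}
$$
and (b) follows from (4).

For (c) and (d), note that $v^2/L(v)$ is admissible. There are two cases.

*Case $\Gamma\le4K$.* Here $t\le\ell$. For $0<v\le t$ we have $v/L(v)\le t/L(t)$, and $E(|W|;|W|\le t)\le L(t)$. So the left side of (c) is at most $t$.

For (d), choose an index $J$ with probabilities proportional to $|W_j|$, or uniformly if all the $W_j$ vanish. Let $k$ be the conditional law of $W_J$ given $\overline W_m$. The law of $W_J$ is at most $mq$. Since $|S|\le\sum_j|W_j|$, for $f\ge0$ we have
$$
E\{|\overline W_m|f(W_J)\}\le m^{-1}\sum_jE\{|W_j|f(W_j)\}=E\{|W|f(W)\}.
$$
This proves (d), because $\Gamma\le\Gamma^2\le C_1$.

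*Case $\Gamma>4K$.* Part (a) with $g(v)=v$ gives $E(|W|;|W|>t)\le t/m=K\kappa_1/\Gamma<\kappa_1/4$. By (8), $E(|W|;\ell<|W|\le t)\le\kappa_1/4$. Therefore
$$
L(\ell)\ge E(|W|;|W|\le\ell)\ge\kappa_1/2,
$$
and (c) follows from (b).

For (d), let $k$ ignore its argument and draw from the probability measure $\nu\propto|w|1_{\{|w|\le\ell\}}q$. Then
$$
q_mk=\nu\le\frac{2\ell}{\kappa_1}q=\frac{8K^2m}{\Gamma^2}q,\qquad(|w|q_m)k=\kappa_m\nu\le\frac2\Gamma|w|q .\qquad∎
$$

### Proofs of the main results

*Proof (of Theorem 1).* First let $s=1$. Put $\gamma=\inf_x\Gamma(x)\ge1$ and $\Delta=\Delta_{1,m}$. Apply Lemma 2 with $q=q_1$, $q^\circ=q_m$ and the kernels of Lemma 4(d). We may take $A=C_1m/\gamma^2$, $B=C_1/\gamma$ and $b=1+C_1$. This gives
$$
R_1\le Cm\gamma^{-3}R_m+CH_1,\qquad c_m(x,v)\le(C_1/\gamma)\,c_1(x,mv/\gamma). \tag{9}
$$

It remains to bound $H_1$. Fix $x$ and let $\eta=E\psi_m(|\overline W_m|)$, so that $H_m=\pi(\varphi^2\eta)$. The second inequality in (9) gives
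$$
E\psi_1(|S|/\gamma)\le C_1m^2\gamma^{-3}\eta. \tag{10}
$$
By Lemma 4(a), Lemma 3, (4) and (10),
$$
E\{\psi_1(|W|);|W|>t\}\le\frac{98}mE\psi_1(8|S|)\le\frac{C\gamma^2}mE\psi_1(|S|/\gamma)\le\frac{Cm}\gamma\,\eta .
$$
Since $\ell\le4K^2\tau/\gamma$, admissibility and then Jensen's inequality give
$$
\frac{\psi_1(\ell)}\ell\le4K^2\,\frac{\psi_1(\tau/\gamma)}{\tau/\gamma}\le\frac{4K^2\gamma}\tau E\psi_1(|S|/\gamma).
$$
As $\kappa_1/\tau=\Gamma/m$, Lemma 4(b) and (10) now yield
$$
E\{\psi_1(|W|);|W|\le t\}\le\frac{Cm\Gamma}{\gamma^2}\,\eta\le\frac{Cm\Delta}\gamma\,\eta .
$$
Adding the two contributions and integrating against $\varphi^2\pi$ gives $H_1\le C(m\Delta/\gamma)H_m$. By (9) and Lemma 1, $R_1\le C(m\Delta/\gamma)R_m$. Finally $Z_1\le\gamma\Delta Z_m$, so
$$
\widetilde V_1=2Z_1R_1\le Cm\Delta^2\,\widetilde V_m .
$$

If $Q$ is $\delta$-lazy, then $c_1(x,v)\ge\delta L(v)$. Also $\eta\ge\kappa_m$, because $\psi_m(v)\ge v$. Lemma 4(c) gives
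$$
E\{\psi_1(|W|);|W|\le t\}\le\frac{4\ell}\delta=\frac{16K^2m\kappa_m}{\delta\Gamma}\le\frac{Cm}{\delta\gamma}\,\eta .
$$
The same steps now give $R_1\le Cm(\delta\gamma)^{-1}R_m$, and hence $\widetilde V_1\le C\delta^{-1}m\Delta\widetilde V_m$.

For general $s$, let $m'=s\lceil m/s\rceil$, so that $m\le m'\le2m$. Regard $\overline W_s$ as a single estimator and $\overline W_{m'}$ as the average of $m'/s$ independent copies of it. The case already proved gives both assertions with $m'$ in place of $m$. Lemma 3 gives $\Delta_{s,m'}\le C\Delta_{s,m}$. Theorem 2, whose proof does not use Theorem 1, gives $\widetilde V_{m'}\le C\widetilde V_m$. The assertions for $m$ follow. ∎

*Proof (of Theorem 2).* We modify the martingale coupling of $\overline W_s$ and $\overline W_m$ on the event where the sum cancels too much.

For a non-negative variable $Y$, let $Y^\downarrow(u)=\inf\{v\ge0:\operatorname{pr}(Y>v)\le u\}$. Using $\Sigma$ and independent randomisation, construct a uniform variable $U$ with $\Sigma=\Sigma^\downarrow(U)$. Let $S^*$ have modulus $|S|^\downarrow(U/49)$. Using further independent randomisation, draw its sign from the conditional law of the sign of $S$ given that modulus. The law of $S^*$ is then at most $49$ times that of $S$, and (6) implies $\Sigma\le8|S^*|$.

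Enlarge $\mathcal G$ to include the auxiliary randomisation, which leaves (7) valid. Define the $\mathcal G$-measurable variable
$$
S^\dagger=\begin{cases}S,&|S|\ge\Sigma,\\ S^*,&|S|<\Sigma.\end{cases}
$$
Its law is at most $50$ times that of $S$, and $\max(|S|,\Sigma)\le8|S^\dagger|$. By (7),
$$
E(|\overline W_s|\mid\mathcal G)\le16(m/s)^{1/2}\,|S^\dagger|/m .
$$
Let $k_x$ be the conditional law of $S^\dagger/m$ given $\overline W_s$. The first two hypotheses of Lemma 2 hold with $q=q_m$, $q^\circ=q_s$, $A=50$ and $B=800(m/s)^{1/2}$.

For the third hypothesis, the first identity in (7) gives
$$
\rho_x(f)=E\big[\overline W_m\{f(S/m)-f(S^*/m)\};\,|S|<\Sigma\big].
$$
On this event $|S|\le8|S^*|$. Hence $|\rho_x|\le(1+8\cdot49)|w|q_{m,x}$, and we may take $b=393$ for all $s$ and $m$.

Lemma 2 gives $R_m\le CBR_s+CH_m$. Since $A\le B$, it also gives $c_s\le Bc_m$, that is, $\psi_m\le B\psi_s$. The function $w\mapsto\psi_s(|w|)$ is convex, so (7) and Jensen's inequality imply
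$$
E\psi_m(|\overline W_m|)\le B\,E\psi_s(|\overline W_m|)\le B\,E\psi_s(|\overline W_s|).
$$
Thus $H_m\le BH_s\le2BR_s$, and $R_m\le CBR_s$. The result follows from $Z_m\le Z_s$. ∎

*Proof (of Corollaries 2 and 3).* The first two bounds in Corollary 2 follow from Theorem 1 and (3). If $\operatorname{var}_\pi(\varphi)=1$, then $\widetilde V_m\ge1$ by (2). Hence $m^a\widetilde V_m\le(m\widetilde V_m)^a$ for $a=2$ and $a=3/2$, which gives the remaining bounds. Corollary 3 follows from both theorems, because $\widetilde V_m-V_m$ is finite by (1) and (2). ∎

*Proof (of Proposition 1).* We first derive an upper bound for any model with $r=1$ and $\operatorname{var}_\pi(\varphi)=1$. Let $q^\circ$ be the point mass at $1$, so that $R^\circ$ refers to the exact chain. Suppose that a family $q$ satisfies, at every state,
$$
E(|W|\wedge\varepsilon)\ge L_0>0,\qquad E(W^2+\varepsilon|W|)\le M .
$$
Then $c(x,v)\ge L_0(1\wedge v/\varepsilon)$, so $H\le M/L_0$. Apply Lemma 2 with $k_x\propto(|w|\wedge\varepsilon)q_x$, $A=\varepsilon/L_0$ and $B=1/L_0$. This gives
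$$
R\le2\varepsilon L_0^{-2}R^\circ+8(1+L_0^{-1})^2M/L_0 . \tag{11}
$$
If $E(W^2)\le3$ at every state, then Cauchy–Schwarz and $E|W|\ge1$ give
$$
E(|W|\wedge1)\ge E\frac{|W|}{1+|W|}\ge\frac{(E|W|)^2}{E|W|+3}\ge\frac14 .
$$
In that case we may take $\varepsilon=1$, $L_0=1/4$ and $M=5$, and $Z\le2$. Therefore
$$
\widetilde V\le C(R^\circ+1). \tag{12}
$$

*Parts 1 and 2.* In Models 1 and 2, $E(\overline W_m^2)\le2$ at every state and $R^\circ$ is an absolute constant. So $\widetilde V_m\le C$ by (12). At state 1, $\sigma/2\le\kappa_1\le2\sigma$ and $1\le\kappa_m\le2^{1/2}$. At the other states $\Gamma=1$. Hence $\sigma/3\le\Delta_{1,m}\le2\sigma$.

For the lower bounds we use $\widetilde V_1\ge Z_1H_1$, from Lemma 1. In Model 1, $c_1(1,v)\le v/m$. Thus $H_1\ge m\sigma/4$ and $Z_1\ge\sigma/4$. In Model 2, $c_1(3,m)=1$. Thus $H_1\ge m/2$ and $Z_1\ge\sigma/6$.

The two variants of Model 1 in Section 3.2 also have $\widetilde V_m\le C$. If state 2 is exact, then $c_1(1,v)\le1$, so $H_1\ge\sigma^2/2$ and $\widetilde V_1\ge\sigma^3/8$. If both states have the rare-event law, then $Z_1=1$ and $H_1=m$.

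*Part 3.* In Model 3, $Z_1\le1+\varepsilon$ and $R^\circ\to\infty$ as $n\to\infty$. For every $a$, $\operatorname{pr}(|\xi+a|\ge1)\ge0.3$. Hence (11) applies to $q_1$ with $L_0=0.3\varepsilon$, and its last term does not depend on $n$. For large $n$ we obtain $R_1\le24R^\circ/\varepsilon$, and so $\widetilde V_1\le96R^\circ/\varepsilon$. Theorem 2 then shows that $\widetilde V_m$ is finite.

Let primes denote independent copies and bars denote averages of $m$ terms. Then
$$
E(|\overline W|\wedge|\overline W'|)\le2\varepsilon E|\bar\xi|+p^{-1}E(\bar\zeta)\operatorname{pr}(\bar\zeta'>0)\le2\varepsilon m^{-1/2}+mp=3\varepsilon m^{-1/2}.
$$
For $f$ depending only on $x$, this gives $D_m(f)\le3\varepsilon m^{-1/2}D^\circ(f)$, while $\Lambda_m(f)=\Lambda^\circ(f)$. Therefore $R_m\ge m^{1/2}R^\circ/(3\varepsilon)$. Since $Z_m\ge1$, we conclude that $\widetilde V_m\ge m^{1/2}\widetilde V_1/144$.

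*Part 4.* In Model 4, $\overline W_2=1$, so $\widetilde V_2=2R^\circ=1$. For a single copy, $c_1(x,v)\le\kappa_1$, so $H_1\ge E(W_1^2)/\kappa_1=\infty$. Lemma 1 gives $\widetilde V_1=\infty$. ∎
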